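# Stochastic localization makes low-dimensional functions agnostically learnable under every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for learning functions of a few linear projections rely on assumptions about the data. Even for Gaussian inputs, the exponent in their running time grows with the complexity of the target or with the required accuracy. Cornacchia, Mikulincer and Mossel showed that a random bias removes the dependence on the target for Gaussian single-index models and for juntas under product measures. We prove a version of this phenomenon that needs no assumption on the inputs or on how they are labeled. Take an arbitrary distribution on $\mathbb R^d\times[-1,1]$ and run stochastic localization on it for a short random time. Under the resulting distribution, a Lipschitz $k$-index model with error within $\varepsilon$ of the best one can be found from $Cd\log d$ samples in time $Cd^{O(1)}$. The exponent is absolute, and $C$ depends on neither the dimension nor the distribution. In contrast, a random field drawn independently of the distribution leaves the problem as hard as in the worst case.

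## 1 Introduction

A predictor that uses only a few directions of a $d$-dimensional input can be fitted from about $d$ examples, whatever the data distribution. Finding it efficiently is much harder. The standard model for this question is the *multi-index model* $x\mapsto g(Wx)$, where the matrix $W\in\mathbb R^{k\times d}$ and the link $g$ are unknown and $k$ is small.

Strong assumptions on the inputs do not remove the difficulty. For Gaussian inputs and labels that follow the model, the cost of efficient learning is a power of $d$ determined by the information, leap or generative exponent of $g$ [BGJ21, ABM23, DLB25]. These exponents can be arbitrarily large. In the *agnostic* setting the labels are arbitrary, and the goal is to come within $\varepsilon$ of the best model. There, even a single halfspace under the Gaussian has statistical query complexity $d^{\Omega(1/\varepsilon^2)}$ [DKPZ21].

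Cornacchia, Mikulincer and Mossel [CMM25] proposed that hard instances are rare, in the sense that a small random bias of the input distribution destroys them. They proved this for Gaussian single-index models and for juntas under product measures, and asked about multi-index models and correlated inputs. Their proofs use the Hermite and Fourier bases.

In its strongest form, their proposal would let an adversary choose everything: the correlations, the tails, the support and the labels. We prove it in this form.

> *Let an adversary choose any joint law of inputs and labels. After a small random reweighting, a nearly optimal low-dimensional predictor can be found from $\tilde O(d)$ samples in fixed polynomial time.*

The reweighting is Eldan's stochastic localization [Eld13]. It gives a Gaussian a random mean, and it gives the uniform measure on the cube independent random biases.

### 1.1 Summary of contributions

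**Distribution-free agnostic learning.** Our main result, Theorem 2, is a proper agnostic learner for Lipschitz multi-index models under the random bias of an arbitrary distribution. It assumes no bound on the covariance, no moment or concentration inequality, and no relation between $x$ and $y$. It covers functions of several halfspaces with a margin, juntas under any law on the cube, and norm-bounded two-layer networks of any width (Corollary 3). Proposition 4 shows that the same statement for independent random fields would solve the worst-case problem.

**A splitting theorem.** The structural ingredient is Theorem 5. After almost every tilt along a given projection, that projection is the sum of two parts. One can be reached through correlations of degree at most two. The other is *independent* of the first part and of the label.

### 1.2 Related work

**Multi-index models.** For log-concave inputs, [DKM26] achieves error $(1+c)\,\mathrm{opt}+\varepsilon$ for broad classes of Boolean multi-index models. A similar guarantee holds for inputs that are smooth relative to a Gaussian [DIKM26]. In both, the exponent of $d$ grows with $k$ and $1/c$. Error $\mathrm{opt}+\varepsilon$ with a fixed exponent is obtained in [DKKTZ23], for Gaussian inputs and with query access to the labels.

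**Smoothed analysis.** Kalai, Samorodnitsky and Teng [KST09] learned DNF formulas and, agnostically, decision trees under randomly biased product measures. They asked whether one can go beyond product measures, and [CK25] did so for juntas under sparse Markov random fields. A different model perturbs the benchmark rather than the distribution [CKKMS24, KW25]. It assumes tail bounds, and statistical query algorithms in that model need an exponent that grows with $1/\varepsilon$ [DK26].

**Localization.** We use the Bayesian description of stochastic localization from [EM22]. The idea that a random amount of side information makes an arbitrary measure regular underlies the pinning lemma [Mon08] and the decompositions of [Eld20]. In [CGMV26], localization is used to prove low-degree approximation results.

**Second-order methods.** Estimating relevant directions from weighted second moments goes back to Li [Li92]. Growing a subspace iteratively is the strategy of [CKM21, DLB25], among others. Our Lemma 7 is a relative of the classical fact that a gradient is constant along the kernel of a constant-rank Hessian [HN59].

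## 2 Main results

### 2.1 Random biases of a general distribution

**Definition 1.** Let $\nu$ be a probability measure on $\mathbb R^d\times[-1,1]$ and let $\eta>0$. Draw independently $\tau\sim\mathrm{Unif}[\eta^2,2\eta^2)$, an input $x_0$ from $\nu$, and $G\sim\mathcal N(0,I_d)$. The *random bias of $\nu$ of strength $\eta$* is
$$\mu(dx,dy)\ \propto\ e^{h\cdot x-\tau|x|^2/2}\,\nu(dx,dy),\qquad h=\tau x_0+\sqrt\tau\,G .$$

Thus $\mu$ is $\nu$ seen through a wide Gaussian window with a random center. The law of $y$ given $x$ does not change. Since $\mu$ is the posterior in a Gaussian channel,
$$\mathbf E\,\mu=\nu,\qquad \mathbf E\,\mathrm{KL}(\mu\|\nu)\le\eta^2\operatorname{tr}\mathrm{Cov}_\nu(x).$$

If $x$ is standard Gaussian under $\nu$, then under $\mu$ it is $\mathcal N(\alpha,\frac1{1+\tau}I_d)$ with $\alpha\sim\mathcal N(0,\frac{\tau}{1+\tau}I_d)$. On the cube or the sphere the quadratic term is constant, and the bias is an external field. The uniform measure on the cube becomes the product measure with means $\tanh h_i$, which are i.i.d. given $\tau$.

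The following statement explains why the bias helps. Section 3 gives the formal version.

**Theorem 1 (informal).** *Let $z=Wx$ and tilt the data distribution by $e^{t\cdot z}$. Let $U_t$ be the smallest space of affine functions that contains the constants and is closed under the following operation: take a centered function of $y$ and $U_t$, multiply it by any affine function, and apply ridge regression. Then for almost every $t\in\mathbb R^k$,*
$$z=u+v,\qquad u\in U_t^k,\qquad v\text{ independent of }(y,u).$$

In particular, $u$ predicts $y$ at least as well as $z$ does.

### 2.2 Algorithmic implications

Let $\mathcal F_{k,L}$ be the class of functions $g(Wx)$, where $W\in\mathbb R^{k\times d}$ has $\|W\|_{\rm op}\le1$ and $g:\mathbb R^k\to[-1,1]$ is $L$-Lipschitz. We call such a $g$ a *link*. Fix a loss $\mathcal L:[-1,1]^2\to[0,1]$ that is $1$-Lipschitz in each variable, and set
$$\mathrm{err}_\mu(f)=\int\mathcal L(y,f(x))\,d\mu,\qquad \mathrm{opt}(\mu)=\inf_{f\in\mathcal F_{k,L}}\mathrm{err}_\mu(f).$$

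**Theorem 2.** *For every $k,L,\eta,\varepsilon$ there are a constant $C$ and an algorithm with the following property. Let $d\ge2$, let $\nu$ be any probability measure on $\mathbb R^d\times[-1,1]$, and let $\mu$ be its random bias of strength $\eta$. Given $Cd\log d$ independent samples from $\mu$, the algorithm performs at most $Cd^{O(1)}$ arithmetic operations and returns $\hat f\in\mathcal F_{k,L}$ with*
$$\mathbf E\big[\mathrm{err}_\mu(\hat f)-\mathrm{opt}(\mu)\big]\le\varepsilon .$$
*The expectation is over the bias and the samples. The exponent $O(1)$ is absolute.*

The algorithm is not told $\nu$, $h$ or $\tau$, and it makes no queries. The benchmark is the best model for the *realized* distribution $\mu$. The excess error is nonnegative, so Markov's inequality gives a bound with probability as close to one as desired. Since $\mathbf E\,\mu=\nu$, the theorem also says that every distribution is a mixture of distributions, nearly all of them easy, at the entropy cost displayed above.

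The constant $C$ comes from a compactness argument, and we have no explicit bound on it. The algorithm uses convex programs and eigenvectors. We make no claim about SGD.

**Corollary 3.** *With the same sample and time bounds, and with $C$ depending also on the parameters below, one can reach expected excess error at most $\varepsilon$ over each of the following benchmarks for $\mu$.*

1. *For labels $\pm1$, the classification error of the best Boolean function of $k$ halfspaces, where points at distance less than $\gamma$ from one of its hyperplanes count as errors.*
2. *For labels $\pm1$ and inputs in $\{\pm1\}^d$, the classification error of the best $k$-junta.*
3. *The error of the best network $\sum_ic_i\sigma(w_i\cdot x+b_i)$ of any width, clipped to $[-1,1]$. Here $\sum_i|c_i|\le A$, $|w_i|\le A$, and $\sigma:\mathbb R\to[-1,1]$ is $1$-Lipschitz.*

Two facts about localization connect Theorem 1 to Theorem 2. First, the optimal value of a ridge regression is a supermartingale along the process. At a random time its solution is therefore close to one computed slightly earlier, and a direction computed earlier has light tails. This replaces moment assumptions. Second, a function computed earlier can be modified slightly so that its correlation matrix with quadratics has bounded Hilbert–Schmidt norm. This replaces concentration assumptions, and it means that each step of Theorem 1 produces only boundedly many significant directions.

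### 2.3 Other ways to perturb

Two simpler perturbations suggest themselves. The first is a random translation, but this does not restore low-degree correlations in general. If $x$ is uniform on any translate of $[0,1]^d$, then $\cos(2\pi\sum_{i\in S}x_i)$ is independent of every set of $|S|-1$ coordinates.

The second is a tilt $e^{h\cdot x}$ with $h$ drawn independently of $\nu$. An adversary can cancel it.

**Proposition 4.** *Let $h\in\mathbb R^d$ have any law with a density, let $\rho$ be a labeled distribution with bounded support, and let $\gamma>0$. There is a distribution $\nu$ with bounded support such that, with probability at least $1-\gamma$, the normalization of $e^{h\cdot x}\nu$ is within total variation distance $\gamma$ of a translate of $\rho$. The translation vector is a fixed multiple of a rounding of $h$.*

The class $\mathcal F_{k,L}$ is invariant under translations. So an analogue of Theorem 2 for independent fields would learn an arbitrary $\rho$ with no perturbation at all: one draws $h$ and translates the samples. Unless the worst case is easy, results for independent fields must restrict the distribution.

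## 3 A splitting theorem for generic tilts

We state Theorem 1 in infinite dimensions, because we will apply it to a limit of learning problems.

Let $(\Omega,\mu)$ be a standard probability space, let $y:\Omega\to[-1,1]$, and let $\mathbb H$ be a separable Hilbert space. An *affine function* is a random variable $a$ together with a vector $\nabla a\in\mathbb H$. We are given a countable set $E_0$ of affine functions, with linear span $E$. It contains the constant $1$, with $\nabla1=0$, and the coordinates of $z=(z_1,\dots,z_k)$. Every element of $E_0$ has all moments finite, and so does $e^{|z|}$.

Let $\mu_t\propto e^{t\cdot z}\mu$, with expectation $\mathbb E_t$ and covariance $\mathrm{Cov}_t$. Let $\mathcal H_t\subset\mathbb H\oplus L^2(\mu_t)$ be the closure of $E$ under
$$\langle a,b\rangle_t=\nabla a\cdot\nabla b+\mathbb E_t[ab].$$
*Ridge regression* is the contraction $R_t:L^2(\mu_t)\to\mathcal H_t$ given by $\langle R_t\chi,b\rangle_t=\mathbb E_t[\chi b]$. Equivalently, $R_t\chi$ minimizes $|\nabla a|^2+\mathbb E_t(\chi-a)^2$.

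We define two countable families of expressions recursively.

- A *test* is $\phi=\cos(\theta y+u)$, where $\theta$ is rational and $u$ is a rational linear combination of $1$ and previously defined features.
- A *feature* is $f=R_t(\bar\phi\,e)$, where $\phi$ is a test, $\bar\phi=\phi-\mathbb E_t\phi$, and $e\in E_0$.

We write $\phi^t$ and $f^t$ for their values at $t$. Let $U_t\subset\mathcal H_t$ be the closed span of $1$ and all the $f^t$. Let $P_t$ be the orthogonal projection onto $U_t$, and let $\mathcal A_t=\sigma(y,U_t)$. Write $\mathbb B$ for the unit ball of $\mathbb R^k$.

**Assumption 1.** For each feature $f$ there is $p(f)>2$ such that, for almost every $t\in\mathbb B$, $f^t$ lies in the closure of $E$ in $\mathbb H\oplus L^{p(f)}(\mu)$.

This assumption only serves to compare features at nearby tilts. We will show that localization always produces it.

**Theorem 5.** *Under Assumption 1, the following holds for almost every $t\in\mathbb B$. Under $\mu_t$, the vector $z-P_tz$ is independent of $\mathcal A_t$. Moreover, $\|\nabla P_tz\|_{\rm op}\le\|\nabla z\|_{\rm op}$.*

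By construction, certain third cumulants vanish at $t$. The proof, in Appendix B, compares two nearby tilts to show that vanishing to order $j$ implies vanishing to order $j+1$. Analyticity then gives independence.

## 4 Conclusion

At fixed accuracy, the computational hardness of fitting a Lipschitz multi-index model does not survive a small random bias, whatever the inputs and labels. It remains to find the true dependence of $C$ on $k,L,\eta,\varepsilon$, and to decide whether gradient-based training of a standard network has the same guarantee.

## A Algorithmic results

### A.1 The algorithm

Given a labeled distribution $\rho$ with finite second moments, equip the affine functions on $\mathbb R^d$ with the inner product $\langle a,b\rangle_\rho=\nabla a\cdot\nabla b+\rho(ab)$. For bounded $r$, let $H_r^\rho$ be the self-adjoint operator with $\langle a,H_r^\rho b\rangle_\rho=\rho(rab)$.

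**Algorithm 1** (with integer parameter $N$). Draw $n=\lceil Nd\log d\rceil$ samples, with empirical measure $\hat\mu$. Norms and operators refer to $\langle\cdot,\cdot\rangle_{\hat\mu}$.

*Step 1: Growing a subspace.* Let $\hat U_0$ be the constants. For $D=1,\dots,N$, start from $\hat U_D=\hat U_{D-1}$. For each $(\theta,u)$ in a $1/N$-net of the ball of radius $N$ in $\mathbb R\times\hat U_{D-1}$:

1. Set $\hat\phi=\cos(\theta y+u(x))$.
2. Over $r\in[-2,2]^n$ and self-adjoint $M$ with $\|M\|_{\rm HS}\le N$, minimize to accuracy $1/N$
$$\|r-(\hat\phi-\hat\mu(\hat\phi))\|_{L^2(\hat\mu)}+\|H_r^{\hat\mu}-M\|_{\rm op}.\tag{1}$$
3. Add to $\hat U_D$ the eigenvectors of $M$ whose eigenvalues have modulus at least $1/N$.

*Step 2: Fitting a link.* Take a $1/N$-net of $\{u\in\hat U_N^k:\|\nabla u\|_{\rm op}\le1,\ \max_i\|u_i\|\le N\}$. Take also a finite set of links that is $1/N$-dense, in the uniform norm on the ball of radius $N$. Among the $Z$ resulting functions $g(u(x))$, return the best one on $\lceil N\log(2Z)\rceil$ fresh samples.

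Each program adds at most $N^4$ vectors. Hence the number of programs and $Z$ are bounded in terms of $N,k,L$. The objective (1) is convex and $O(1)$-Lipschitz on a set of diameter $O(\sqrt n+N)$, so projected subgradient descent solves it in time $\mathrm{poly}(n,N)$. For fixed $N$, the algorithm therefore has the complexity stated in Theorem 2.

**Proposition 6.** *Let $\eta=1$ and fix $k,L$. The output $\hat f$ of Algorithm 1 satisfies*
$$\limsup_{N\to\infty}\ \sup_{d,\nu}\ \big(\mathbf E\,\mathrm{err}_\mu(\hat f)-\mathrm{opt}(\nu)\big)\le0 .$$

**Preliminaries.** Let $(x,y)\sim\nu$, a Brownian motion $B$ in $\mathbb R^d$, and $\tau\sim\mathrm{Unif}[1,2)$ be independent under $\mathbf P$. Put $Y_s=sx+B_s$. By Bayes' rule, the law of $(x,y)$ given $Y_{[0,s]}$ is
$$\nu_s\propto e^{Y_s\cdot x-s|x|^2/2}\,\nu ,$$
and $\mu=\nu_\tau$ is the random bias of strength one.

For $j\ge1$ set $\tau_j=2^{-j}(\lfloor2^j\tau\rfloor-1)$. Let $\mathcal G_j$ be generated by $\tau_j$ and $Y_{[0,\tau_j]}$, and let $\mathcal G$ be generated by $\tau$ and $Y_{[0,\tau]}$. Then $\mathcal G_j\subset\mathcal G_{j+1}\subset\mathcal G$. Also $\tau_1\ge\frac12$ and $\tau_{j+1}\ge\tau_j+2^{-j-1}$. Given $\mathcal G_j$, the difference $\tau-\tau_j$ is uniform on $[2^{-j},2^{1-j})$.

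*Proof of Theorem 2.* Multiplying the inputs by $\eta$ changes the strength to $1$ and $L$ to $L/\eta$, so assume $\eta=1$. Since $\nu_s$ is a martingale, the function $w(s)=\mathbf E\,\mathrm{opt}(\nu_s)\in[0,1]$ is nonincreasing. Therefore
$$\mathbf E\,\mathrm{opt}(\nu_{\tau_j})-\mathbf E\,\mathrm{opt}(\mu)\le\int_1^2\big(w(s-2^{1-j})-w(s)\big)\,ds\le2^{1-j}.$$
Choose $j$ with $2^{1-j}\le\varepsilon/2$. Given $\mathcal G_j$, the measure $\mu$ is the random bias of $\nu_{\tau_j}$ of strength $2^{-j/2}$. Run Algorithm 1 on the inputs $2^{-j/2}x$, with Lipschitz constant $2^{j/2}L$. By Proposition 6, for a large enough $N$ that does not depend on $d$ or $\nu$,
$$\mathbf E[\mathrm{err}_\mu(\hat f)\mid\mathcal G_j]\le\mathrm{opt}(\nu_{\tau_j})+\varepsilon/2 .$$
Taking expectations finishes the proof. ∎

### A.2 Approximating features by earlier ones

We now prove Proposition 6. For each $N$ fix an instance $(d,\nu)$ and a function $g(Wx)\in\mathcal F_{k,L}$. It suffices to find a subsequence along which
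$$\limsup\big(\mathbf E\,\mathrm{err}_\mu(\hat f)-\mathrm{err}_\nu(g(Wx))\big)\le0.\tag2$$
All objects below depend on $N$, and all constants are independent of $N$.

Let $z(x)=W(x-2Y_{1/2})$. At the hidden point $x$ it equals $-2WB_{1/2}\sim\mathcal N(0,2WW^{\mathsf T})$. For $t\in\mathbb B$ define $\mathbf P^t\propto e^{t\cdot z}\mathbf P$. This change of measure shifts $B_{1/2}$ by $-W^{\mathsf T}t$. It does not affect $(x,y)$, $\tau$, or the increments of $B$ after time $\frac12$. We record three consequences.

- Under $\mathbf P^t$, the posterior at time $s\ge\frac12$ is $\nu_s^t\propto e^{t\cdot z}\nu_s$.
- Under $\mathbf P^t$, the measure $\mu_t=\nu^t_\tau$ has exactly the law of the random bias of $\nu$, because its field is $Y_\tau+W^{\mathsf T}t$.
- The densities $d\mathbf P^t/d\mathbf P$ and their inverses are bounded in every $L^m$. The densities are Lipschitz in $t$ in $L^2$, and have $L^2$ norm less than $3$.

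So we may analyze the algorithm on $\mu_t$ under $\mathbf P^t$, for a $t$ of our choice. We use the notation of Section 3, except that for finite $N$ the regression $R_t$ is onto *all* affine functions on $\mathbb R^d$. Inside $\mathbf E$ and $\mathbf E^t$, random functions are evaluated at the hidden point $(x,y)$.

A random function has *level* $j$ if it is determined by $\mathcal G_j$. A random affine function $e$ is *early* if it has a level independent of $N$ and $\sup_N\mathbf E[|e|^m+|\nabla e|^m]<\infty$ for every $m$. The functions $1,z_1,\dots,z_k$ are early.

**Lemma 1.** *Let $\chi$ have level $j$ and finite moments, and let $l>j$. For each $q\in\mathbb B$ there is an affine function $a^q$ of level $l+1$ such that, for all $m$,*
$$\|a^q\|_{L^m(\mathbf P)}\le C_m2^{l/2},\qquad\|\nabla a^q\|_{L^m(\mathbf P)}\le C_m,$$
*and*
$$\mathbf E^t\|R_t\chi-a^q\|_t^2\le C2^{j-l}\qquad\text{for all }t\in\mathbb B\text{ with }|t-q|\le4^{-l}.$$
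*The constants depend only on bounds for the moments of $\chi$. The same holds with $\mathbb E_t\chi$ in place of $R_t\chi$, and then $a^q$ is a random constant with $|a^q|\le\sup|\chi|$.*

*Proof.* For an affine function $a$ determined by $\mathcal G$, put $J^t(a)=\mathbf E^t[|\nabla a|^2+(\chi-a)^2]$. Then
$$J^t(a)-\min J^t=\mathbf E^t\|a-R_t\chi\|_t^2 .$$

Condition on $\tau_j$. For $s\ge\tau_j$, let $a_s$ minimize $|\nabla a|^2+\nu_s^t((\chi-a)^2)$, and let $w(s)$ be the expected minimum. By the martingale property, $a_s$ has expected objective $w(s)$ at every later time. So $w$ is nonincreasing. Now $\tau$ is uniform on an interval of length $2^{-j}$, and $\tau_l\ge\tau-2^{1-l}\ge\tau_j$. The average of $w(\tau_l)-w(\tau)$ is therefore at most $2^{j+1-l}w(\tau_j)$. Removing the conditioning, $a=a_{\tau_l}$ satisfies
$$J^t(a)\le\min J^t+2^{j+1-l}\,\mathbf E^t\chi^2 .$$

Set $a^t=a-\mathbf E^t[a-\chi\mid\mathcal G_{l+1}]$. This optimizes the intercept, so $J^t(a^t)\le J^t(a)$. Comparing $a$ with the zero function gives $|\nabla a|^2\le\mathbf E^t[\chi^2\mid\mathcal G_l]$, which bounds the gradient. The point
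$$c=2^{l+1}\big(Y_{\tau_l+2^{-l-1}}-Y_{\tau_l}\big)=x+2^{(l+1)/2}G$$
is $\mathcal G_{l+1}$-measurable, and $G$ is a standard Gaussian independent of $\mathcal G_l$. With $X=a(x)-a(c)=-2^{(l+1)/2}\nabla a\cdot G$, we have
$$a^t=X-\mathbf E^t[X-\chi\mid\mathcal G_{l+1}].$$
This gives the moment bounds under $\mathbf P^t$, and hence under $\mathbf P$.

By Cauchy–Schwarz, $|J^t(b)-J^q(b)|\le C2^l|t-q|\le C2^{-l}$ for $b\in\{a^t,a^q\}$. Thus
$$J^t(a^q)\le J^q(a^q)+C2^{-l}\le J^q(a^t)+C2^{j-l}\le\min J^t+C2^{j-l}.$$
For the last statement, run the same proof over constant functions. ∎

**Lemma 2.** *Let $E_0$ consist of early functions and let $f$ be a feature. There is $K$ such that for each $i\ge1$ there is a Borel map $t\mapsto f_i^t$ from $\mathbb B$ to a finite set of early functions of level $Ki$, with*
$$\mathbf E^t\|f^t-f_i^t\|_t^2\le C4^{-i},\qquad\|f_i^t\|_{L^m(\mathbf P)}\le C_m2^{Ki}.$$
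*The partition of $\mathbb B$ defined by this map does not depend on $N$.*

*Proof.* We induct on the expression $f=R_t(\bar\phi e)$. Replace the features inside $\phi$ by their approximants of index $2i$. This gives a function $\phi_i$ from a finite set, of level $O(i)$, with $|\phi_i|\le1$ and $\|\phi^t-\phi_i\|_{L^2(\mathbf P^t)}\le C4^{-i}$.

Apply Lemma 1 with $q$ in a finite net of $\mathbb B$. It approximates $\mathbb E_t\phi_i$ to the same accuracy by some $c_i\in[-1,1]$ of level $O(i)$, again from a finite set. The function $\chi_i=(\phi_i-c_i)e$ has moments bounded independently of $i$. Since $\bar\phi^t-\phi_i+c_i$ is bounded,
$$\|\bar\phi^te-\chi_i\|_{L^2(\mathbf P^t)}\le\|\bar\phi^t-\phi_i+c_i\|_{L^4(\mathbf P^t)}\|e\|_{L^4(\mathbf P^t)}\le C2^{-i}.$$
As $R_t$ is a contraction, it remains to apply Lemma 1 to $\chi_i$, with $l-j=2i$ and $q$ in a finite net. ∎

Start with $E_0=\{1,z_1,\dots,z_k\}$, add the approximants of all features, and repeat countably many times. From now on $E_0$ is the resulting countable set. It contains all approximants of its own features.

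### A.3 The algorithm finds every feature

Fix $t\in\mathbb B$, work under $\mathbf P^t$, and give the algorithm samples from $\mu_t$. Here $o(1)$ denotes convergence to zero in probability as $N\to\infty$.

**Lemma 3.** *For every test $\phi$ and $\gamma>0$ there are a constant $A$ and a function $r$ determined by $\mathcal G$ such that*
$$|r|\le2,\qquad\mathbf E^t(r-\bar\phi^t)^2\le\gamma^2,\qquad\|H_r^{\mu_t}\|_{\rm HS}\le A .$$

*Proof.* By Lemma 2 there is $\psi$ of some fixed level $j$ with $|\psi|\le1$ and $\mathbf E^t(\phi^t-\psi)^2\le\gamma^2/4$. Let $s=2^{-j}\gamma^2/4$, and define
$$c=\frac{Y_{\tau+s}-Y_\tau}{s}=x+\frac G{\sqrt s},\qquad F=\nu^t_{\tau+s}(\psi)=\mathbf E^t[\psi\mid\mathcal G,c],\qquad r=\psi-\mathbf E^t[F\mid\mathcal G,x].$$
After time $\tau_j$, the posterior mean of $\psi$ is a martingale bounded by $1$. Averaging over $\tau$ as in Lemma 1 gives $\mathbf E^t(F-\mathbb E_t\psi)^2\le2^js$. Jensen's inequality and the triangle inequality now give the second claim.

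For the third claim, condition on $\mathcal G$. Let $(a_m)$ be an orthonormal eigenbasis of $H_r^{\mu_t}$ with eigenvalues $\lambda=(\lambda_m)$, and put $p=\sum_m\lambda_ma_m^2$. Since $\psi-F$ is orthogonal to all functions of $c$,
$$|\lambda|^2=\mu_t(rp)=\mathbf E^t[(\psi-F)p(x)]=\mathrm{Cov}\big(\psi-F,\ p(x)-p(c)\big).$$
We have
$$p(c)-p(x)=\frac2{\sqrt s}\,G\cdot\sum_m\lambda_ma_m(x)\nabla a_m+\frac1s\,G^{\mathsf T}\Big(\sum_m\lambda_m\nabla a_m\nabla a_m^{\mathsf T}\Big)G .$$
The map $a\mapsto\nabla a$ is a contraction. So the first sum has squared length at most $\sum_m\lambda_m^2a_m(x)^2$, whose mean is at most $|\lambda|^2$. For the same reason, the matrix in the second term has Hilbert–Schmidt norm at most $|\lambda|$. Since $\mathrm{Var}(\psi-F)\le1$, we obtain $|\lambda|\le2/\sqrt s+\sqrt2/s$. ∎

**Lemma 4.** *If $r$ is determined by $\mathcal G$ and $|r|\le2$, then*
$$\sup_{\|a\|_t,\|b\|_t\le1}|\hat\mu(rab)-\mu_t(rab)|=o(1).$$

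*Proof.* We use Rudelson's inequality in the following form [Ver12, Theorem 5.48]. If $\xi_1,\dots,\xi_n$ are i.i.d. in $\mathbb R^{d+1}$ with second moment matrix $\Sigma$, then
$$\mathbb E\Big\|\frac1n\sum_i\xi_i\xi_i^{\mathsf T}-\Sigma\Big\|_{\rm op}\le\max\big(\|\Sigma\|_{\rm op}^{1/2}\zeta,\ \zeta^2\big),\qquad\zeta^2=\frac{C\log(d+1)}n\,\mathbb E\max_i|\xi_i|^2 .$$
Let $\xi(x)$ represent evaluation at $x$, so that $\langle\xi(x),a\rangle_t=a(x)$. Its second moment matrix is at most the identity, and $\|\xi(x)\|_t^2\le1+|x-\mathbb E_tx|^2$.

Let $c=(Y_\tau-Y_{1/2})/(\tau-\frac12)$. Each sample $x_i$ has the same joint law with $\mathcal G$ as the hidden point. So, given $\tau$, the vector $x_i-c$ is a centered Gaussian with covariance at most $2I_d$. By Jensen's inequality, $\mathbf E^t|\mathbb E_tx-c|^2\le2d$. Hence $\mathbf E^t\max_i\|\xi(x_i)\|_t^2\le C(d+\log n)$.

Apply Rudelson's inequality, given $\mathcal G$, to $\sqrt{r_+}\,\xi$ and to $\sqrt{r_-}\,\xi$. By the choice of $n$, we have $\mathbf E^t\zeta^2\to0$. ∎

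Taking $r=1$, the empirical norm and $\|\cdot\|_t$ agree up to a factor $1+o(1)$. The *depth* of a feature is the number of nested regressions in it.

**Lemma 5.** *If $f$ has depth $D$, then the distance from $f^t$ to $\hat U_D$ is $o(1)$.*

*Proof.* Write $f^t=H^{\mu_t}_{\bar\phi}e$ with $\phi=\cos(\theta y+u)$. By induction, $u$ is within $o(1)$ of $\hat U_{D-1}$. Its norm is bounded in probability. So round $D$ treats some $\hat\phi$ with $\|\hat\phi-\phi\|_{L^2(\hat\mu)}=o(1)$. Let $(\hat r,M)$ be the solution that it computes.

Fix $\gamma>0$, take $r$ from Lemma 3, and define $M_0$ by $\langle a,M_0b\rangle_{\hat\mu}=\mu_t(rab)$. By Lemma 4, the pair $(r,M_0)$ is feasible with probability tending to one. Its objective value is $\|r-\bar\phi\|_{L^2(\mu_t)}+o(1)$. Since $\gamma$ is arbitrary, the optimal value of (1) is $o(1)$. Thus
$$\|\hat r-\bar\phi\|_{L^2(\hat\mu)}=o(1),\qquad\|H^{\hat\mu}_{\hat r}-M\|_{\rm op}=o(1).$$
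The function $\hat r-\bar\phi$ is bounded and $e$ is early, so
$$\|Me-H^{\hat\mu}_{\bar\phi}e\|\le o(1)+\|\hat r-\bar\phi\|_{L^4(\hat\mu)}\|e\|_{L^4(\hat\mu)}=o(1).$$
By Lemma 4, $H^{\hat\mu}_{\bar\phi}e=f^t+o(1)$. Finally, $Me$ is within $\|e\|/N$ of $\hat U_D$. ∎

### A.4 Passing to the limit

*Proof of Proposition 6.* Let $\mathcal D_N$ be the following random data:

- the law of $(y,(e)_{e\in E_0})$ under $\mu$;
- the numbers $\nabla e\cdot\nabla e'$, for $e,e'\in E_0$;
- the moments $\mu(|e|^m)$ and $\mu(\exp(m|z|))$, for $e\in E_0$ and $m\in\mathbb N$.

The elements of $E_0$ are early and $z$ is Gaussian under $\mathbf P$. So $\mathcal D_N$ is tight in a Polish space, and we pass to a subsequence converging in law to some $\mathcal D$. Each realization of $\mathcal D$ is a model as in Section 3, with $\Omega=[-1,1]\times\mathbb R^{E_0}$ and with $\mathbb H$ defined by the Gram matrix. The moment coordinates give uniform integrability. Hence $\mathbb E_t\Psi$ converges in law, jointly with the data, for every continuous $\Psi$ of polynomial growth in finitely many coordinates.

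**The limit satisfies Assumption 1.** Fix $t$ and a feature $f=R_t(\bar\phi e)$, and let $\Delta_i=f_{i+1}^t-f_i^t\in E$. By Lemma 2,
$$\|\Delta_i\|_{L^2(\mathbf P^t)}\le C2^{-i},\qquad\|\Delta_i\|_{L^4(\mathbf P^t)}\le C2^{Ki}.$$
Interpolate between these bounds, and then use Hölder's inequality to pass from $\mathbf P^t$ to $\mathbf P$. For some $p=p(f)>2$ this gives
$$\mathbf E\big[|\nabla\Delta_i|+\|\Delta_i\|_{L^p(\mu)}\big]\le C2^{-i/2}.$$
By Fatou's lemma the same bound holds for $\mathcal D$. So in the limit model, $f_i^t$ converges almost surely in $\mathbb H\oplus L^p(\mu)$.

We check that its limit is the feature $f^t$ of that model. Let $b\in E_0$ and let $\phi_i$ be as in Lemma 2. For every $N$, Lemma 2 and Hölder's inequality give
$$\mathbf E\big|\langle f_i^t,b\rangle_t-\mathrm{Cov}_t(\phi_i,eb)\big|\le C2^{-i}.$$
This bound also passes to $\mathcal D$. By induction on the expression, $\phi_i\to\phi^t$ there. So the limit of $f_i^t$ satisfies the equations that define $f^t$. By Fubini's theorem, Assumption 1 holds almost surely.

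**Finitely many features suffice.** For a $k$-tuple $u$, put $\mathrm{opt}_t(u)=\inf_{g'}\mathbb E_t\mathcal L(y,g'(u))$, where $g'$ ranges over links. This quantity is continuous in the law of $(y,u)$, since the integrands are uniformly bounded and uniformly Lipschitz.

In the limit model, Theorem 5 says that $v=z-P_tz$ is independent of $(y,P_tz)$ for almost every $t$. Condition on $v$, and note that translates of links are links. This gives $\mathrm{opt}_t(P_tz)\le\mathrm{opt}_t(z)$.

Fix $\varepsilon>0$. Shrink $P_tz$ slightly and approximate it. We get a tuple $u$ of rational combinations of $1$ and features such that
$$\|\nabla u^t\|_{\rm op}<1,\qquad\mathrm{opt}_t(u^t)<\mathrm{opt}_t(z)+\varepsilon.\tag3$$
There are countably many such tuples. By Fubini's theorem, there are a deterministic $t$ and a finite set $\mathcal U$ of tuples such that, with probability greater than $1-\varepsilon^2$, some $u\in\mathcal U$ satisfies (3).

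The quantities in (3) converge jointly in law, because features are approximated by elements of $E$ uniformly in $N$. The conditions in (3) are open. So for large $N$, the event that no $u\in\mathcal U$ satisfies (3) has $\mathbf P$-probability at most $\varepsilon^2$. By Cauchy–Schwarz, its $\mathbf P^t$-probability is at most $3\varepsilon$.

**Combining the estimates.** Run the algorithm on $\mu_t$ under $\mathbf P^t$, and let $u\in\mathcal U$ satisfy (3). By Lemma 5, $u^t$ is within $o(1)$ of a tuple in $\hat U_N^k$. After rescaling by $1+o(1)$, the gradient of that tuple has norm at most one. Since $\mathbb E_t|u^t|^2$ is bounded in probability, some candidate in Step 2 has error at most $\mathrm{opt}_t(u^t)+o(1)$. By Hoeffding's inequality, the selection loses $O(N^{-1/2})$ in expectation. Therefore
$$\limsup\big(\mathbf E^t\,\mathrm{err}_{\mu_t}(\hat f)-\mathbf E^t\,\mathrm{opt}_t(z)\big)\le4\varepsilon .$$
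Finally, $z$ is a translate of $Wx$, so $\mathbf E^t\,\mathrm{opt}_t(z)\le\mathrm{err}_\nu(g(Wx))$. As $\varepsilon$ is arbitrary, (2) follows. ∎

## B Proofs for Section 3

### B.1 Preliminaries

Let $Q_t=I-P_t$ and $V_t=Q_t\mathcal H_t$. Write $\|\cdot\|_p$ for the norm of $L^p(\mu_t)$. For $s\in\mathbb R^k$, let
$$\kappa_s(a,b,c)=\mathbb E_s[(a-\mathbb E_sa)(b-\mathbb E_sb)(c-\mathbb E_sc)],\qquad\text{so that}\qquad\nabla_s\mathrm{Cov}_s(a,c)=\kappa_s(a,z,c).$$
All densities $d\mu_s/d\mu_t$ have all moments. Hölder's inequality therefore gives the following fact, which we use throughout.

> If $1/p_1+1/p_2+1/p_3<1$, then $\kappa_s(a,b,c)$ is real analytic in $s$. Each of its derivatives is at most $C\|a\|_{p_1}\|b\|_{p_2}\|c\|_{p_3}$, locally uniformly in $s$ and $t$. The analogous statement holds for means and covariances.

**Lemma 6.** *Let $v\in V_t$ and $e\in E$. Then $\mathbb E_t[ev\mid\mathcal A_t]$ is constant and $\mathbb E_t[v\mid\mathcal A_t]=0$. Consequently $P_te=\mathbb E_t[e\mid\mathcal A_t]$ as a random variable.*

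*Proof.* For every test $\phi$ we have $\mathrm{Cov}_t(\phi^t,ev)=\langle R_t(\bar\phi^te),v\rangle_t=0$. By uniqueness of Fourier transforms, $\mathbb E_t[ev\mid\mathcal A_t]$ is constant. For $e=1$ the constant is $\langle1,v\rangle_t=0$. The last claim follows by taking $v=Q_te$. ∎

In particular, $P_te$ and $Q_te$ have all moments, uniformly over $t\in\mathbb B$.

Consider the countably many maps $t\mapsto f^t\in\mathbb H\oplus L^{p(f)}(\mu)$ and $t\mapsto Q_te\in L^2(\mu)$, with $e\in E_0$. They are measurable, being built from limits of finite-dimensional projections. By Lusin's theorem, there are compact subsets of $\mathbb B$ of nearly full measure on which all these maps are continuous and the condition in Assumption 1 holds.

Fix such a set and let $T$ be its set of Lebesgue density points. It suffices to prove Theorem 5 for all $t\in T$. Each $t\in T$ can be approached within $T$ from every direction. For $t,t'\in T$, Assumption 1 gives $f^{t'}\in\mathcal H_t$. Moreover, $\|f^{t'}\|_p$ is bounded over $t'\in T$ for some $p>2$. Below, $t'$ tends to $t$ within $T$, and $\delta=|t'-t|$.

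### B.2 Raising the order of vanishing

Call $\chi\in L^2(\mathcal A_t,\mu_t)$ *$j$-flat at $t$* if, for all $e,e'\in E$,
$$\kappa_s(\chi,e',Q_te)=O(|s-t|^j)\qquad\text{as }s\to t .$$
Equivalently, all derivatives of order less than $j$ vanish at $t$. The $j$-flat functions form a closed subspace. By continuity, for bounded $\chi$ we may replace $e'$ by any element of any $\mathcal H_{t'}$. By Lemma 6, every $\chi$ is $1$-flat.

If $\chi$ is $j$-flat, then
$$\mathrm{Cov}_s(\chi,Q_te)=O(|s-t|^{j+1}),\tag4$$
because the left side vanishes at $t$ and has gradient $\kappa_s(\chi,z,Q_te)$.

**Lemma 7.** *Suppose that at every point of $T$, every $\chi$ is $j$-flat. Let $t\in T$ and let $\phi$ be a test. Suppose there are bounded $\mathcal A_t$-measurable functions $\psi^{t'}$ with $\|\phi^{t'}-\psi^{t'}\|_2=o(\delta)$. Then $\phi^t$ is $(j+1)$-flat at $t$.*

*Proof.* Let $v=Q_te$, and split $e'=u+Q_te'$ with $u=P_te'$. For the first part,
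$$\kappa_s(\phi^t,u,v)=\mathrm{Cov}_s(\phi^tu,v)-\mathbb E_s[\phi^t]\,\mathrm{Cov}_s(u,v)-\mathbb E_s[u]\,\mathrm{Cov}_s(\phi^t,v),$$
and this is $O(|s-t|^{j+1})$ by (4).

For the second part, fix a multi-index $\alpha$ with $|\alpha|=j-1$ and set
$$\Gamma(s)=\partial_s^\alpha\,\kappa_s(\phi^{t'},Q_{t'}e',v).$$
Flatness of $\phi^{t'}$ at $t'$ gives $\Gamma(t')=0$. Flatness of $\psi^{t'}$ at $t$ allows us to replace $\phi^{t'}$ by $\phi^{t'}-\psi^{t'}$ in $\Gamma(t)$, so $\Gamma(t)=o(\delta)$. The second derivatives of $\Gamma$ are bounded uniformly in $t'$. Hence
$$\nabla\Gamma(t)\cdot(t'-t)=o(\delta).$$
By continuity on $T$, the vector $\nabla\Gamma(t)$ converges to $\nabla_s\partial_s^\alpha\kappa_s(\phi^t,Q_te',v)|_{s=t}$. Since $t'$ can approach from every direction, this limit is zero. ∎

### B.3 The features move tangentially

We now verify the hypothesis on $\phi$ in Lemma 7. Write $X\lesssim\delta^c$ if $|X|=O(\delta^{c-\gamma})$ for every $\gamma>0$.

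Suppose $a=a^{t'}$ is bounded in some $L^p$ with $p>2$, and $\|a\|_2\lesssim\delta^c$. By interpolation, for each $\gamma>0$ there is $q>2$ with $\|a\|_q=O(\delta^{c-\gamma})$. So, for fixed $e\in E$ and uniformly in $b$,
$$\kappa_t(a,e,b)\lesssim\delta^c\|b\|_2.\tag5$$
The same holds for $\mathrm{Cov}_t(a,eb)$ and for the derivatives of both forms in the tilt.

**Lemma 8.** *For every feature $f$ and every $t\in T$,*
$$\|f^{t'}-f^t\|_t\lesssim\delta,\qquad\|Q_tf^{t'}\|_t\lesssim\delta^2 .$$
*Every test satisfies the hypothesis on $\phi$ in Lemma 7.*

*Proof.* We induct on expressions. Let $\phi=\cos(\theta y+u)$, where the two bounds hold for the features in $u$. Put $\psi^{t'}=\cos(\theta y+P_tu^{t'})$. Then
$$\|\phi^{t'}-\phi^t\|_2\lesssim\delta,\qquad\|\phi^{t'}-\psi^{t'}\|_2\lesssim\delta^2.\tag6$$
This is the hypothesis in Lemma 7. That lemma, with $j=1$, shows that $\phi^t$ is $2$-flat at $t$.

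Now let $f=R_t(\bar\phi e)$. For $b\in E$, the defining equations at $t$ and at $t'$ give
$$\langle f^{t'}-f^t,b\rangle_t=\mathrm{Cov}_{t'}(\phi^{t'},eb)-\mathrm{Cov}_t(\phi^t,eb)-(\mathbb E_{t'}-\mathbb E_t)[f^{t'}b].$$
By (5) and (6), the right side is $\lesssim\delta\|b\|_2$. This proves the first bound.

For the second, set $\beta_s(\chi,b)=\kappa_s(\chi,e,b)+\mathbb E_s[e]\,\mathrm{Cov}_s(\chi,b)$. Testing the equation at $t'$ against $b-\mathbb E_{t'}b$ gives
$$\nabla f^{t'}\cdot\nabla b+\mathrm{Cov}_{t'}(f^{t'},b)=\beta_{t'}(\phi^{t'},b).$$
This identity extends to all $b\in\mathcal H_t$, because $f^{t'}\in L^p$ with $p>2$. Take $b=v$, a unit vector in $V_t$, and expand the forms around $t$. Since $\mathbb E_tv=0$, we obtain, uniformly in $v$,
$$\langle f^{t'},v\rangle_t=\beta_t(\phi^{t'},v)+(t'-t)\cdot\Big[\nabla_s\beta_s(\phi^{t'},v)\big|_{s=t}-\kappa_t(f^{t'},z,v)\Big]+O(\delta^2).$$
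We also have
$$\beta_t(\psi^{t'},v)=0,\qquad\nabla_s\beta_s(\phi^t,v)\big|_{s=t}=0,\qquad\kappa_t(f^t,z,v)=0 .$$
The first and third identities follow from Lemma 6. The second follows from $2$-flatness and (4) when $v\in Q_tE$, and then for all $v\in V_t$ by density.

Subtract these identities from the corresponding terms of the expansion. The first term becomes $\beta_t(\phi^{t'}-\psi^{t'},v)\lesssim\delta^2$. The bracket now involves only $\phi^{t'}-\phi^t$ and $f^{t'}-f^t$, so it is $\lesssim\delta$ by (5). Hence $\langle f^{t'},v\rangle_t\lesssim\delta^2$, which is the second bound. ∎

### B.4 Proof of Theorem 5

The tests span a dense subspace of $L^2(\mathcal A_t,\mu_t)$. By Lemmas 7 and 8 and induction on $j$, every $\chi$ is $j$-flat at every $t\in T$, for all $j$.

Fix $t\in T$, and write $u=P_tz$ and $v=Q_tz$. By (4) and analyticity, $\mathrm{Cov}_s(\chi,v)=0$ for all $s\in\mathbb R^k$ and all bounded $\mathcal A_t$-measurable $\chi$. That is, $\mathbb E_s[v\mid\mathcal A_t]=\mathbb E_sv$.

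By Lemma 6, $u$ and $v$ have all exponential moments. Since $u$ is $\mathcal A_t$-measurable, Bayes' rule gives
$$\nabla_\lambda\log\mathbb E_t[e^{\lambda\cdot v}\mid\mathcal A_t]=\mathbb E_{t+\lambda}[v\mid\mathcal A_t]=\mathbb E_{t+\lambda}v .$$
Almost surely this holds for all rational $\lambda$, and so for all $\lambda\in\mathbb R^k$. The conditional Laplace transform of $v$ is therefore deterministic, which means that $v$ is independent of $\mathcal A_t$.

Finally, $\nabla u_i\cdot\nabla v_j=\langle u_i,v_j\rangle_t-\mathbb E_t[u_iv_j]=0$ for all $i,j$. So the Gram matrix of $\nabla z$ is the sum of those of $\nabla u$ and $\nabla v$, and $\|\nabla u\|_{\rm op}\le\|\nabla z\|_{\rm op}$. ∎

## C Remaining proofs for Section 2

*Proof of Corollary 3.* For labels $\pm1$, use $\mathcal L(y,y')=|y-y'|/2$. This is the error probability of a random prediction in $\{\pm1\}$ with mean $y'$, so $\hat f$ defines a randomized classifier with the same error.

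Given a Boolean function of $k$ halfspaces, take its multilinear extension and replace each sign by a ramp of slope $1/\gamma$. The result lies in $\mathcal F_{k,k/\gamma}$ and agrees with the original function outside the margins. This proves the first item. The second is the case $\gamma=1$ with coordinate hyperplanes.

For the third, sample $k=\lceil A^2/\varepsilon^2\rceil$ neurons with probabilities proportional to $|c_i|$, as in Maurey's argument. This shows that the clipped network is within $\varepsilon$ in $L^2(\mu)$ of an element of $\mathcal F_{k,A^2}$. Apply Theorem 2 and rescale $\varepsilon$. ∎

*Proof of Proposition 4.* Suppose $|x|\le R$ under $\rho$, and choose $\zeta>0$ with $e^{2R\zeta}-1\le\gamma/2$. Let $\Lambda$ be a finite grid such that $h$ is within $\zeta$ of $\Lambda$ with probability at least $1-\gamma/2$. Let $T_b$ denote translation of the input by $b$, and set
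$$\nu\ \propto\ \sum_{q\in\Lambda}e^{-M|q|^2/2}\,(T_{Mq})_\#\big(e^{-q\cdot x}\rho\big).$$
Then
$$e^{h\cdot x}\nu\ \propto\ \sum_{q\in\Lambda}e^{-M|h-q|^2/2}\,(T_{Mq})_\#\big(e^{(h-q)\cdot x}\rho\big).$$
The grid point $q$ nearest to $h$ is almost surely unique. For large $M$, with probability at least $1-\gamma/2$, its component carries all but a fraction $\gamma/2$ of the mass. If $|h-q|\le\zeta$, that component, once normalized, is within total variation distance $\gamma/2$ of $(T_{Mq})_\#\rho$. ∎
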